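# Blind Adaptive Control Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control allocator should hide actuator faults from the controller, but adaptive allocators usually rely on a measurement of the produced moment or on a plant model. This paper determines when both can be dropped. An allocator is called blind if it receives only the commanded total control signal. The actuators are linear and unconstrained, and their constant effectiveness matrix lies in a known compact set of full row rank matrices. The discrete time plant and controller are unknown and may be nonlinear and time varying. Their fault-free loop must be smooth, globally exponentially stable and responsive to moments in every direction, and the disturbances must be bounded and fixed in advance.

It is shown that one randomized blind allocator keeps the control signals bounded and drives the allocation error to zero almost surely, for all such loops and faults, if and only if different matrices in the set have different null spaces. When the matrix is a Lipschitz function of its null space, the expected total squared error over $T$ steps is $O(\log T)$. This covers rank-preserving partial and total failures that leave one healthy member in each connected group of surviving actuators. In general, a plant model and full state measurement do not improve this order. In contrast, a loss common to all actuators costs at least order $\sqrt T$ even with that information.

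## 1 Introduction

Control allocation separates the design of a controller from the management of redundant actuators [2]. The controller requests a total force or moment $v$, and the allocator selects actuator commands $u$ that produce it. If this can be maintained after a fault, the controller needs no redesign.

When the actuator effectiveness is unknown, the allocator needs information about what the actuators deliver. Methods based on estimation, observers or concurrent learning obtain it from plant measurements and a plant model [4, 5, 6, 7]. The allocator of [3] and its discrete version, introduced by Tohidi and Yildiz [1], avoid fault estimation, and the state matrix of the plant plays no role in their design. However, the update law of [1] requires the exact produced moment, and its analysis assumes that $v$ is bounded. An inertial sensor reports that moment together with the aerodynamic moments and disturbances. Separating them is again a modeling task. It is therefore natural to ask whether an allocator can really be independent of the plant.

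Several ingredients of an answer are known. Null space signals are used in [8] to identify effectiveness from flight measurements, and data-driven allocation for uncertain linear plants is studied in [9]. The torque characteristic of a motor is identified in [10] from dedicated closed loop experiments, without a torque sensor. The recovery of unknown gains from a subspace, up to scale, is known as blind calibration [11]. Dense search stabilizes unknown linear plants [12], but does not recover their nominal behavior. For other control costs, logarithmic regret is classical under martingale noise [13], while the bounds for unknown linear plants under adversarial disturbances are of order $\sqrt T$, up to logarithms [14].

This paper treats an allocator that has no sensor and no model. It exploits the fact that the controller reacts to every moment error, so that $v$ itself reveals which actuator motions cancel each other. For unconstrained linear actuators, constant faults and loops satisfying Assumption 1 below, the following is proved.

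- A compact set of full rank faults can be compensated blindly if and only if its members have distinct null spaces. The faults may destabilize the loop, and boundedness of $v$ is a conclusion. Under a Lipschitz version of the condition, the expected total squared error is $O(\log T)$ (Theorem 1).
- Every connected group of surviving actuators needs only one healthy member, whose identity is not known. Arbitrary bounded damage to $f$ of the $m$ actuators can be compensated exactly when every $m-2f$ nominal actuators span all directions (Theorem 2).
- Three lower bounds hold even with a model and full state measurement. Deterministic adaptation compensates no more faults than a fixed matrix, the order $\log T$ is in general optimal, and a common loss costs at least order $\sqrt T$ (Theorem 3).

To the best of our knowledge, no earlier allocator has such guarantees. The construction borrows random probing against arbitrary noise from [15], a symmetry principle from dimension reduction in regression [16], and restarts from [12]. Its constants are very large. A simple gradient law is therefore also given, for partial losses in loops that keep their momentum bounded (Theorem 5).

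Section 2 fixes the notation and Section 3 states the problem. The allocator is developed in Section 4, and the lower bounds are proved in Section 5. Section 6 treats the outer controller. Section 7 applies the results to an aircraft model, and Section 8 gives a summary.

## 2 NOTATIONS

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\sigma_r(\cdot)$ is the $r$th largest singular value. Matrices stacked vertically are written as $[X_1;\dots;X_J]$. For a random quantity, $\|X\|_{\rm ms}=(\mathbb E\|X\|^2)^{1/2}$.

For $G\in\mathbb R^{r\times m}$ of rank $r$, the pseudo inverse is $G^+$. The orthogonal projectors onto the row space and the null space are $P_G=G^+G$ and $N_G=I_m-P_G$. Orthogonal projectors $P,Q$ of equal rank satisfy $\|P-Q\|=\|Q(I-P)\|$.

A *circuit* of a finite family of nonzero vectors is a minimal linearly dependent subfamily. Two vectors belong to the same *group* if they are joined by a chain of overlapping circuits. A vector that lies in no circuit forms its own group. The groups are the connected components of the associated matroid, and their spans form a direct sum [19, Ch. 4].

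## 3 PROBLEM STATEMENT

Let $v(k)\in\mathbb R^r$ be the command and $u(k)\in\mathbb R^m$ the actuator input, with $m>r$. The produced moment and the allocation error are

$$\tau(k)=Gu(k),\qquad e(k)=\tau(k)-v(k). \tag{1}$$

The constant matrix $G$ is unknown. It belongs to a known compact set $\mathcal G$ of $r\times m$ matrices of rank $r$. In [1], $G=B\Lambda$, where $B$ is known and $\Lambda$ is diagonal.

The plant and the controller together form a *loop*, which determines $v(k)$ from the past values of $\tau$. Equivalently, there are measurable maps $\Phi_k$ such that

$$v(k)=\Phi_k\big(e(0),\dots,e(k-1)\big). \tag{2}$$

Initial conditions, references and disturbances are included in $\Phi_k$. They are fixed before the allocator draws any random numbers. The nominal command, obtained for $e\equiv0$, is denoted by $v^0(k)$.

**Assumption 1.** There are constants $\gamma\ge1$, $\alpha\in(0,1)$, $c_0>0$, positive integers $J,n_*$, and matrices $H_{k,l}\in\mathbb R^{r\times r}$ with $\|H_{k,l}\|\le\gamma\alpha^l$, such that the following hold for all $k$ and all sequences $e$.

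(i) $\|v^0(k)\|\le\gamma$ and $\|v(k)-v^0(k)\|\le\gamma\sum_{l=1}^k\alpha^l\|e(k-l)\|$.

(ii) $\big\|v(k)-v^0(k)-\sum_{l=1}^kH_{k,l}e(k-l)\big\|\le\gamma\sum_{l=1}^k\alpha^l\|e(k-l)\|^2$.

(iii) $\sigma_r\big(\frac1n\sum_{k=t}^{t+n-1}[H_{k,1};\dots;H_{k,J}]\big)\ge c_0$ whenever $t\ge J$ and $n\ge n_*$.

Such a loop is called *admissible*. Part (i) is stability of the nominal design and part (ii) is smoothness. Part (iii) says that the controller reacts, on average, to a moment error in any direction. State space conditions are given in Section 6. Nothing is assumed about the stability of the faulty loop.

An allocator is *blind* if $u(k)$ is a measurable function of $v(0),\dots,v(k)$ and of the allocator's own random numbers. It knows $\mathcal G$, but it knows neither the loop nor any constant in Assumption 1. It *compensates* $\mathcal G$ if, for every $G\in\mathcal G$ and every admissible loop, almost surely $u$ and $v$ are bounded and $e(k)\to0$. Its performance is measured by

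$$\mathcal R_T=\mathbb E\sum_{k=0}^{T-1}\|e(k)\|^2 .$$

## 4 BLIND ADAPTIVE CONTROL ALLOCATION

Consider the condition

$$G,G'\in\mathcal G,\quad \ker G=\ker G'\quad\Longrightarrow\quad G=G', \tag{3}$$

and its stronger version, that for some $\kappa\ge1$,

$$\|G-G'\|\le\kappa\|N_G-N_{G'}\|\qquad\text{for all }G,G'\in\mathcal G. \tag{4}$$

The pairs with $\|G-G'\|\ge\epsilon$ form a compact set, and $G\mapsto N_G$ is continuous on $\mathcal G$. Hence (3) provides, for each $\epsilon>0$, a number $\kappa(\epsilon)\ge1$ with

$$\|G-G'\|\le\epsilon+\kappa(\epsilon)\|N_G-N_{G'}\|. \tag{5}$$

Under (4), the choice $\kappa(\epsilon)=\kappa$ is made.

### 4.1 The allocator

Assume (3). Let $g\ge1$ bound $\|G\|$ and $\|G^+\|$ on $\mathcal G$. Choose any probe amplitude $a\in(0,1]$ and put $c_1=2gm^{3/2}/a$. Let $\xi(k)$ be independent and uniform on the unit sphere of $\mathbb R^m$, so that $\mathbb E\,\xi\xi^T=I_m/m$.

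The allocator moves through *levels* $s=1,2,\dots$, with thresholds $\beta_s=2^{s^2}$. Each level consists of consecutive *trials*. A trial starting at time $t$ has an estimate $\hat G\in\mathcal G$ and a number $\rho\in(0,1]$. For $t\le k<t+s+n$, it applies

$$u(k)=\hat G^+v(k)+\Sigma\,\xi(k),\qquad \Sigma=a\,(N_{\hat G}+\rho P_{\hat G}), \tag{6}$$

where

$$n=\left\lceil\Big(8c_1\,\kappa\big(\tfrac{\rho}{8\beta_s}\big)\,\beta_s^3/\rho\Big)^2\right\rceil\ \ge\ \beta_s^6/\rho^2 . \tag{7}$$

The probe thus has full size in the estimated null space and relative size $\rho$ in the other directions. At the end of the trial, the command is correlated with the probe:

$$W=[W_1;\dots;W_s],\qquad W_l=\frac mn\sum_{k=t+s}^{t+s+n-1}v(k)\,\xi^T(k-l)\,\Sigma^{-1}. \tag{8}$$

The trial *passes* if $\sigma_r(W)\ge1/s$, and it *fails* otherwise. The update law is

$$
\begin{aligned}
&\text{pass:}&&\hat G_{\rm new}=\arg\min_{G'\in\mathcal G}\|WN_{G'}\|,&&\rho_{\rm new}=\rho/2,\\
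&\text{fail:}&&\hat G_{\rm new}=\hat G,&&\rho_{\rm new}=2\rho,
\end{aligned}\tag{9}
$$

with ties broken lexicographically. Let $(\hat G_j,\rho_j)$, $j=0,1,\dots$, be the successive pairs within a level. The level ends, and the next one begins at once, in either of two cases.

- **(A)** A command with $\|v(k)\|>\beta_s$ is received. The current trial is abandoned before $u(k)$ is applied.
- **(B)** The update gives $\rho_j>2^{-j/2}\rho_0$. Trial $j$ is then not started.

Finally, fix a sequence $(G_{(q)},\rho_{(q)})$, $q\ge0$, that is dense in $\mathcal G\times(0,1]$. If $s$ is $2^q$ times an odd number, level $s$ starts from $\hat G_0=G_{(q)}$ and $\rho_0=\max\{\rho_{(q)},1/s\}$.

### 4.2 Stability and performance

In this subsection, $C$ and $c$ are positive constants that depend only on $\mathcal G$, the design choices above and the constants of Assumption 1. Write $d=\|\hat G-G\|$ and $\Delta=(G-\hat G)\hat G^+$. During a trial,

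$$e(k)=\Delta v(k)+G\Sigma\xi(k),\qquad \|e(k)\|\le g(d+\rho)\big(1+\|v(k)\|\big), \tag{10}$$

because $\|\Delta\|\le gd$ and $\|G\Sigma\|\le d+g\rho$. By rule (A), every error made up to the end of level $s$ has norm at most $C\beta_s$.

The first lemma shows that an accepted estimate is reliable regardless of the dynamics of the loop.

**Lemma 1.** *For a trial of level $s$, let $Y=2\|\hat G_{\rm new}-G\|/\rho$ if the trial passes, and $Y=0$ otherwise. For every loop (2), admissible or not, and conditionally on the history before the trial,*

$$\|Y\|_{\rm ms}\le\frac{1+d/\rho}{2\beta_s}.$$

**Proof.** Take a unit vector $x\in\ker G$ and put $y=\Sigma^{-1}x$. Since $P_{\hat G}x=\hat G^+(\hat G-G)x$, we have $\|y\|\le g(1+d/\rho)/a$.

Replace any one probe $\xi(i)$ of the trial by its reflection in the hyperplane $y^\perp$. This preserves the joint law of the probes and changes the sign of $\xi^T(i)y$. Since $G\Sigma y=0$, it leaves $G\Sigma\xi(i)$ unchanged. By induction on $k$, it therefore leaves $\tau(k)$ and $v(k)$ unchanged throughout the trial. In particular, it does not change the indicator $\chi$ of the event that the trial is completed.

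By (8),

$$Wx=\frac mn\sum_i\big(\xi^T(i)y\big)V_i,$$

where the $l$th block of $V_i$ is $v(i+l)$ if $i+l$ lies in the summation window, and zero otherwise. When $\chi=1$, we have $\sum_i\|V_i\|^2\le sn\beta_s^2$. The reflections show that all cross terms in $\mathbb E\,\chi\|Wx\|^2$ vanish. Hence $\mathbb E\,\chi\|Wx\|^2\le m^2s\beta_s^2\|y\|^2/n$. Summing over an orthonormal basis of $\ker G$ gives

$$\|\chi WN_G\|_{\rm ms}\le\frac{c_1\sqrt s\,\beta_s(1+d/\rho)}{2\sqrt n}. \tag{11}$$

Suppose that the trial passes, and let $Q$ project onto $r$ leading right singular vectors of $W$. Then $\|Qz\|\le s\|Wz\|$ for all $z$. For every $G'\in\mathcal G$, it follows that

$$\|Q-P_{G'}\|=\|QN_{G'}\|\le s\|WN_{G'}\|.$$

Applying this to $G$ and to the minimizer in (9) yields $\|N_{\hat G_{\rm new}}-N_G\|\le2s\|WN_G\|$. Using (5), (7), (11) and $s^{3/2}\le\beta_s$, it is obtained that

$$\|Y\|_{\rm ms}\le\frac1{4\beta_s}+\frac{1+d/\rho}{4\beta_s}.\qquad\blacksquare$$

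The second lemma shows that trials pass when the estimate is close to $G$.

**Lemma 2.** *Under Assumption 1, there are $\delta\in(0,1)$ and $s_1$ with the following properties. Call a trial regular if $\rho<\delta$ and $d^2<\delta\rho$. For every $G\in\mathcal G$ and $s\ge s_1$:*

*(a) rule (A) is not triggered as long as all trials started in level $s$ are regular;*

*(b) given the preceding history, a regular trial is completed and fails with probability at most $C\beta_s^{-6}$.*

**Proof.** Put $\mu=d+\rho$. In a regular trial, $\mu<2\delta$ and $\mu^2\le4\delta\rho$. Define $E(k)=\sum_{l=1}^k\alpha^l\|e(k-l)\|$, so that $E(k+1)=\alpha(E(k)+\|e(k)\|)$. By (10) and Assumption 1(i), $\|e(k)\|\le2g\gamma\mu(1+E(k))$. For all sufficiently small $\delta$, this gives

$$E(k+1)\le\alpha_1E(k)+C\mu,\qquad\alpha_1=(1+\alpha)/2. \tag{12}$$

The constants $C$ in this proof do not depend on $\delta$.

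At the start of level $s$, $E\le C\beta_{s-1}$. By (12), a bound of this form persists through regular trials. Hence $\|v\|\le C\beta_{s-1}<\beta_s$ for large $s$, which proves (a).

For (b), let the trial run to its end with rule (A) ignored. This can only increase the probability in question. By (12),

$$E(k)\le C\beta_s\alpha_1^{k-t}+C\mu,\qquad \|e(k)\|\le C\mu\big(1+\beta_s\alpha_1^{k-t}\big).$$

Substituting (10) into Assumption 1(ii) gives

$$v(k)=\bar v(k)+\sum_{i=1}^{k-t}H_{k,i}G\Sigma\,\xi(k-i)+\omega(k). \tag{13}$$

Here $\bar v(k)=v^0(k)+\sum_{i=1}^{k-t}H_{k,i}\Delta v^0(k-i)$ is bounded by $C$ and does not depend on the probes of the trial. The remainder $\omega$ has three parts. Since $s\le n$, their norms summed over the trial are bounded as follows.

- The quadratic remainder in Assumption 1(ii) contributes at most $C(\beta_s^2+n\mu^2)$.
- The linear response to the errors made before time $t$ contributes at most $C\beta_s$.
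- The linear response to $\Delta(v-v^0)$ contributes at most $Cd\sum_kE(k)\le C(\beta_s+n\mu^2)$.

Fix $l\le J\le s$ and insert (13) into (8). Since $\|\Sigma^{-1}\|\le1/(a\rho)$, the contribution of $\omega$ to $W_l$ is at most

$$C\Big(\frac{\beta_s^2}{n\rho}+\frac{\mu^2}{\rho}\Big)\le C(\beta_s^{-4}+\delta). \tag{14}$$

The contribution of $\bar v$ has mean zero and mean square norm at most $C/(\rho\sqrt n)$.

The middle term of (13) contributes the mean $\bar H_lG$, where $\bar H_l$ is the average of $H_{k,l}$ over the window. For fixed $i$, the centered matrices $\xi(k-i)\xi^T(k-l)$ are uncorrelated for different $k$. Indeed, they are independent if $i=l$, and otherwise some probe occurs exactly once in a product of two of them. The fluctuation of this term therefore has mean square norm at most $C\sum_i\alpha^i/(\rho\sqrt n)$.

Consequently, $[W_1;\dots;W_J]$ differs from $[\bar H_1;\dots;\bar H_J]G$ by a term bounded as in (14), plus a term of mean square norm at most $C\beta_s^{-3}$. For large $s$, Assumption 1(iii) gives $\sigma_r([\bar H_1;\dots;\bar H_J]G)\ge c_0/g$. Choose $\delta$ and $s_1$ so that the first error term and $1/s$ are both at most $c_0/(3g)$. Adding rows cannot decrease $\sigma_r$, so failure requires the second error term to exceed $c_0/(3g)$. Chebyshev's inequality proves (b). $\blacksquare$

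**Theorem 1.** *Let $\mathcal G$ be a compact set of $r\times m$ matrices of rank $r$.*

*(a) A blind allocator that compensates $\mathcal G$ exists if and only if (3) holds. In that case, the allocator of Section 4.1 compensates $\mathcal G$ for every $a\in(0,1]$.*

*(b) If (4) holds, then for every admissible loop this allocator satisfies*

$$\mathcal R_T\le C\log T\qquad\text{for all }G\in\mathcal G\text{ and }T\ge2,$$

*where $C$ depends on the loop only through the constants of Assumption 1.*

**Proof.** *Necessity.* If (3) fails, then $G'=MG$ for some $G,G'\in\mathcal G$ and an invertible $M\ne I_r$. Choose $y$ with $My\ne y$. For small $\epsilon>0$, the loops

$$v(k+1)=y+\epsilon M\tau(k)\qquad\text{and}\qquad v(k+1)=y+\epsilon\tau(k),$$

with $v(0)=0$, are admissible. The first with fault $G$ and the second with fault $G'$ produce identical sequences $u$ and $v$. If both allocation errors tend to zero, then $v\to y/(1-\epsilon)$ and $Mv-v\to0$. This contradicts $My\neq y$.

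*Estimates within a level.* Assume (3), and condition on the history at the start of level $s$. Put $D_j=\|\hat G_j-G\|/\rho_j$ if trial $j$ is started, and $D_j=0$ otherwise. Then $D_0\le2gs$. Let $Y_j$ be the variable of Lemma 1 for trial $j$, taken as zero if that trial is not started.

A failure of trial 0 ends the level, so $D_1\le Y_0$. Afterwards, (9) gives $D_{j+1}\le D_j/2+Y_j$. Since $\beta_s\ge2$, Lemma 1 implies

$$\|D_{j+1}\|_{\rm ms}\le\tfrac34\|D_j\|_{\rm ms}+\frac1{2\beta_s},\qquad\text{and}\qquad\|D_j\|_{\rm ms}\le\frac{2gs}{\beta_s}\quad(j\ge1). \tag{15}$$

*Number of levels.* Choose $q$ with $\rho_{(q)}<\delta$ and $\|G_{(q)}-G\|^2<\delta\rho_{(q)}$. By compactness, finitely many values of $q$ serve all $G\in\mathcal G$. Consider a large level $s$ that uses the index $q$. Its first trial is regular.

A later trial $j$ has $\rho_j\le2^{-j/2}\rho_0$. It can therefore be irregular only if $D_j^2\ge\delta2^{j/2}$. By (15), this happens for some $j\ge1$ with probability at most $Cs^2\beta_s^{-2}$.

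If all started trials are regular, Lemma 2(a) shows that only rule (B) can end the level. After $f$ failures in $j$ trials, $\rho_j=2^{2f-j}\rho_0$, so rule (B) requires $f>j/4$. By Lemma 2(b) and a union bound over the set of failed trials, this event has probability at most

$$\sum_{j\ge1}2^j\big(C\beta_s^{-6}\big)^{j/4}\le C\beta_s^{-3/2}.$$

Thus every sufficiently large level with index $q$ ends with conditional probability at most $2^{-s^2}$. These levels occur at intervals of $2^{q+1}$. Multiplying the conditional probabilities gives

$$\mathbb P(\text{level }s\text{ is reached})\le C\,2^{-cs^3}. \tag{16}$$

*Convergence.* By (16), almost surely some level never ends. Hence $v$ and $u$ are bounded. In each level, $\|\hat G_j-G\|^2\le2^{-j}D_j^2$, and these terms have a finite expected sum by (15). In the last level, it follows that $\hat G_j\to G$ and $\rho_j\to0$ almost surely. Then (10) gives $e(k)\to0$, which completes (a).

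*Rate.* Under (4), trial $j$ of level $s$ lasts at most $C\beta_s^6/\rho_j^2$ steps. By (10), its total squared error is at most $C\beta_s^8(1+D_j)^2$. If it is completed, it lasts at least $\rho_j^{-2}\ge2^j$ steps. Hence only trials with $j\le1+\log_2T$ can start before time $T$. Using (15) and (16),

$$\mathcal R_T\le C\log T\sum_{s\ge1}2^{-cs^3}s^2\,2^{8s^2}\le C\log T.\qquad\blacksquare$$

**Remark 1.** The rate is logarithmic because the null space probe becomes harmless as it is learned. Its leakage into $\tau$ is proportional to the estimation error. Probing in the other directions is needed only to confirm that the loop responds, and within a level this takes a bounded energy per trial. The command need not be exciting, but the null space motion of amplitude $a$ persists.

### 4.3 Faults that can be compensated

Let $B=[b_1\ \cdots\ b_m]$ have rank $r$ and no zero column, and fix $\underline\lambda\in(0,1)$. Actuator $i$ is *surviving* if $\lambda_i>0$ and *healthy* if $\lambda_i=1$. Two fault sets are considered.

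- $\mathcal G_{\rm loss}$ consists of the matrices $B\Lambda$ of rank $r$, with $\lambda_i\in\{0\}\cup[\underline\lambda,1]$, such that each group of the family of surviving columns contains a healthy actuator.
- $\mathcal G_{\rm dam}$ consists of the rank $r$ matrices of norm at most $\bar g$ that differ from $B$ in at most $f$ columns. Here $\bar g>\|B\|$ and $2f\le m$.

**Theorem 2.** *(a) The set $\mathcal G_{\rm loss}$ is compact and satisfies (4). If any other rank $r$ matrix $B\Lambda$ with $\lambda_i\in\{0\}\cup[\underline\lambda,1]$ is added to it, blind compensation becomes impossible.*

*(b) If every $m-2f$ columns of $B$ span $\mathbb R^r$, then $\mathcal G_{\rm dam}$ is compact and satisfies (4). Otherwise, it cannot be compensated blindly.*

**Proof.** (a) The set is a finite union of compact pieces, one for each set of survivors. Matrices in different pieces have different null spaces, since the $i$th coordinate vector lies in the null space exactly when $\lambda_i=0$. By compactness, (4) holds for such pairs.

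Let $G=B\Lambda$ and $G'=B\Lambda'$ have the same survivors. Put $\epsilon=\|N_G-N_{G'}\|$, and put $\pi_i=\lambda_i/\lambda_i'$ for the survivors. Take a circuit of survivors with relation $\sum_iw_ib_i=0$. The vector $x$ with entries $w_i/\lambda'_i$ on the circuit, and zero elsewhere, lies in $\ker G'$. Therefore

$$\Big\|\sum_i\pi_iw_ib_i\Big\|=\|G(N_{G'}-N_G)x\|\le C\epsilon .$$

By minimality of the circuit, the linear map $\pi\mapsto\sum_i\pi_iw_ib_i$ vanishes only on constant vectors. Hence $|\pi_i-\pi_j|\le C\epsilon$ within each circuit, and so within each group. The healthy members under $\Lambda$ and $\Lambda'$ give each group an index with $\pi_i\ge1$ and an index with $\pi_j\le1$. Thus $|\pi_i-1|\le C\epsilon$ for every survivor, which proves (4).

For any other matrix $B\Lambda$, divide each surviving $\lambda_i$ by the largest value in its group. The result is a different matrix in $\mathcal G_{\rm loss}$. It has the same null space, because the spans of the groups form a direct sum. Hence (3) fails.

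(b) Under the spanning condition, the rank requirement is automatic, so the set is compact. Any $G,G'\in\mathcal G_{\rm dam}$ share $m-2f$ columns of $B$. Let $Z$ be a right inverse of $B$ that uses only these columns, chosen from a fixed finite list. Then $GZ=G'Z=I_r$, and $I_m-ZG'$ maps into $\ker G'$. It follows that

$$G-G'=G(I_m-ZG')=G(N_{G'}-N_G)(I_m-ZG'),$$

which proves (4).

If some $m-2f$ columns do not span, choose $M\ne I_r$ close to $I_r$ that fixes them. Split the other columns into two sets of size $f$. Form $G$ from $B$ by applying $M^{-1}$ to the first set. Then $G$ and $MG$ are distinct members of $\mathcal G_{\rm dam}$ with the same null space. The necessity argument of Theorem 1, which does not use compactness, applies. $\blacksquare$

**Remark 2.** If every $r$ columns of $B$ are independent, any $r+1$ or more survivors form a single group. One spare actuator, and one healthy actuator among the survivors, are then sufficient. All the others may be degraded by different unknown amounts.

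## 5 LOWER BOUNDS

Fix a unit vector $v^*$, and consider the following plant and deadbeat integral controller:

$$x(k+1)=\tau(k)+w(k),\qquad v(k+1)=v(k)+v^*-x(k+1),\qquad v(0)=v^*. \tag{17}$$

Here $v(k+1)=v^*-e(k)-w(k)$. The loop is admissible for every bounded disturbance, with uniform constants when $\|w(k)\|\le1$.

In this section, the allocator may be designed for (17). It can then recover the state from $v$, so it has an exact model and an exact measurement of the net moment $\tau+w$. Let $\mathcal R_T^*$ be the supremum of its $\mathcal R_T$ over $G\in\mathcal G$ and $\|w(k)\|\le1$.

A standard testing bound is needed.

**Lemma 3.** *Let $p=\varphi^2$ be a probability density, where $\varphi\ge0$ is smooth and compactly supported. There is $\epsilon_0\in(0,1]$ with the following property. Suppose that the data consist of the allocator's random numbers, followed by a bounded number of observations that are stopped by a rule depending on the earlier data. Under each of two hypotheses, every observation has conditional density $p$ shifted by a function of the earlier data. If the squared differences of the shifts always sum to at most $\epsilon_0$, then the total variation distance between the two laws is at most $1/4$.*

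**Proof.** With $\iota=\frac12\int\|\nabla\varphi\|^2$, we have $\int\varphi(x)\varphi(x-y)\,dx\ge1-\iota\|y\|^2$. Take $\epsilon_0=\min\{1,1/(32\iota)\}$. By induction on the number of observations, the Hellinger affinity of the two laws is at least $1-\iota\epsilon_0$. Their total variation distance is therefore at most $\sqrt{2\iota\epsilon_0}\le1/4$. $\blacksquare$

**Theorem 3.** *Consider the loop (17).*

*(a) If a deterministic allocator keeps $u$ bounded and achieves $e(k)\to0$ for all $G\in\mathcal G$ and all bounded $w$, then one fixed matrix $\Theta$ satisfies $G\Theta=I_r$ for all $G\in\mathcal G$.*

*(b) If $\mathcal G$ contains a segment $G_\theta=G_0+\theta F$, $0\le\theta\le1$, and $v^*\notin G_0(\ker F)$, then every allocator has $\mathcal R_T^*\ge c\log T$ for large $T$.*

*(c) If $\mathcal G$ contains $(1-h)G_0$ for all small $h\ge0$, then every allocator has $\mathcal R_T^*\ge c\sqrt T$ for large $T$.*

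*The constant $c>0$ does not depend on the allocator.*

**Proof.** (a) Fix $G_0\in\mathcal G$ and $y\in\mathbb R^r$, and take $w\equiv v^*-y$. Then $v\to y$. For any other $G\in\mathcal G$, the bounded disturbance $w+(G_0-G)u$ produces the same sequences $v$ and $u$. Hence $Gu\to y$ for all $G\in\mathcal G$. Take a limit point of $u$ for each coordinate vector $y$. These points are the columns of $\Theta$.

(b) The point $(0,v^*)$ is outside the subspace $\{(Fu,G_0u)\}$. Hence there is $c_2>0$ with

$$\|Fu\|^2+\|G_\theta u-v^*\|^2\ge c_2\qquad\text{for all }u\text{ and all }\theta\in[0,1].$$

Let the $w(k)$ be independent, with a density as in Lemma 3 supported in $\|w\|^2\le\min\{1,c_2/6\}$. The expected cost under this distribution is at most $\mathcal R_T^*$. Put $S_k=1+\sum_{i<k}\|Fu(i)\|^2$. Since $G_\theta u(k)-v^*=e(k)-e(k-1)-w(k-1)$, with zero values at time $-1$,

$$S_T>\frac{c_2T}2-6\sum_{k<T}\|e(k)\|^2 .$$

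It may be assumed that $\mathcal R_T^*\le c_2T/48$. Markov's inequality then gives $\mathbb P_\theta(S_T>4^j)\ge1/2$ whenever $4^j\le c_2T/4$.

For such $j\ge1$, define

$$\mathcal K_j=\{k<T:S_k\le4^j,\ S_{k+1}>4^{j-1}\},\qquad Z_j(\theta)=\sum_{k\in\mathcal K_j}\frac{4^j}{S_{k+1}}\|G_\theta u(k)-v(k)\|^2 .$$

For each $k$, the weights $4^j/S_{k+1}$ with $k\in\mathcal K_j$ sum to at most $16/3$. Therefore

$$\sum_j\mathbb E_\theta Z_j(\theta)\le\tfrac{16}3\,\mathcal R_T^* . \tag{18}$$

Put $h_j=2^{-j}\sqrt{\epsilon_0}$. On the event $S_T>4^j$, the steps in $\mathcal K_j$ carry $S_k$ from at most $4^{j-1}$ to more than $4^j$. On this event,

$$Z_j(\theta)+Z_j(\theta+h_j)\ge\frac{h_j^24^j}2\sum_{k\in\mathcal K_j}\frac{S_{k+1}-S_k}{S_{k+1}}\ge\frac{3\epsilon_0}8 .$$

This event and both variables are determined by the random numbers and by the observations $v(k)$, $k<T$, with $S_k\le4^j$. Under $\theta$ and $\theta+h_j$, the squared differences of the shifts of these observations sum to at most $h_j^24^j=\epsilon_0$. For $0\le\theta\le1/2$, Lemma 3 gives

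$$\mathbb E_\theta Z_j(\theta)+\mathbb E_{\theta+h_j}Z_j(\theta+h_j)\ge\frac{3\epsilon_0}8\Big(\frac12-\frac14\Big).$$

Integration yields $\int_0^1\mathbb E_\theta Z_j(\theta)\,d\theta\ge3\epsilon_0/128$. There are $\lfloor\log_4(c_2T/4)\rfloor$ values of $j$, so (18) proves the claim.

(c) As in [17], two nearby systems are chosen that look alike under the ideal input. Let the $\zeta(k)$ be independent, with a density as in Lemma 3 supported in $\|\zeta\|\le1/4$, and set $\zeta(-1)=0$. Put

$$h=(4\epsilon_0/T)^{1/4},\qquad U=h^2T/16,\qquad \eta(k)=G_0u(k)-v(k).$$

Under the first hypothesis, $G=G_0$ and $w=\zeta$. Then $e=\eta$ and $v(k+1)=v^*-\eta(k)-\zeta(k)$.

Under the second, $G=(1-h)G_0$ and $w(k)=\zeta(k)+h(v^*-\zeta(k-1))$, which has norm at most one for large $T$. Then $e=(1-h)\eta-hv$, and induction gives

$$v(k+1)=v^*+y(k+1)-\zeta(k),\qquad y(k+1)=hy(k)-(1-h)\eta(k),\qquad y(0)=0.$$

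The shifts differ by $h(y(k)+\eta(k))$. The filter from $\eta$ to $y$ has $\ell_2$ gain at most one. Observe $v(k+1)$ only while $k<T$ and $\sum_{i\le k}\|\eta(i)\|^2\le U$. The squared differences of the shifts then sum to at most $4h^2U=\epsilon_0$.

Suppose that $\mathcal R_T^*\le U/2$. The event $\sum_{k<T}\|\eta(k)\|^2\le U$ has probability at least $1/2$ under the first hypothesis, and hence at least $1/4$ under the second. On this event, the second hypothesis gives

$$\Big(\sum_{k<T}\|e(k)\|^2\Big)^{1/2}\ge\tfrac34h\sqrt T-\sqrt U=2\sqrt U .$$

Thus $\mathcal R_T^*\ge U$, a contradiction. It follows that $\mathcal R_T^*>U/2=\sqrt{\epsilon_0T}/16$. $\blacksquare$

**Remark 3.** Suppose that some group of $B$ has rank at least two. Keep one of its members and all other groups healthy, and let its remaining members share an effectiveness in $[\underline\lambda,1]$. For this segment, $G_0(\ker F)$ lies in the span of the healthy columns, which is a proper subspace. For $v^*$ outside that subspace, Theorems 1–3 show that the minimax cost of $\mathcal G_{\rm loss}$ in (17) is exactly of order $\log T$. A blind allocator attains this order. Without the healthy member requirement, part (c) applies instead.

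## 6 CONTROLLER DESIGN

### 6.1 Admissible controllers

The controller can be designed for the fault-free plant. Write the resulting loop as

$$z(k+1)=f_k\big(z(k),e(k)\big),\qquad v(k)=\phi_k\big(z(k)\big), \tag{19}$$

with a finite dimensional state $z$, and let $z^0$ be its trajectory for $e\equiv0$. The loop has *integral action* if $z=(x,x_I)$, $x_I\in\mathbb R^r$, and

$$x(k+1)=F_k\big(x(k),\tau(k)\big),\qquad x_I(k+1)=x_I(k)+\psi_k\big(x(k)\big),\qquad v(k)=\vartheta_k\big(x(k)\big)+x_I(k).$$

**Theorem 4.** *Suppose that $f_k$ and $\phi_k$ are twice continuously differentiable, with first and second derivatives bounded uniformly in $k$ and in their arguments. Suppose also that $v^0$ is bounded and that $z^0$ is uniformly globally exponentially stable for $e\equiv0$. Then (19) is admissible in each of the following cases:*

*(a) the loop has integral action;*

*(b) the linearization along $z^0$ is time invariant, and its Markov parameters from $e$ to $v$ have no common nonzero null vector.*

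*Moreover, $e(k)\to0$ implies $z(k)-z^0(k)\to0$.*

**Proof.** Put $\tilde z=z-z^0$. Choose $p$ so that, for $e\equiv0$, any $p$ steps reduce $\|\tilde z\|$ by at least one half. The bounds on the first derivatives give

$$\|\tilde z(k+p)\|\le\tfrac12\|\tilde z(k)\|+C\sum_{i=k}^{k+p-1}\|e(i)\| .$$

Hence $\|\tilde z(k)\|\le C\sum_l\alpha^l\|e(k-l)\|$ for some $\alpha<1$. This proves Assumption 1(i) and the last claim.

Differentiating the unforced $p$-step inequality at $z^0$ shows that the linearization is exponentially stable. Let $H_{k,l}$ be its impulse response. The difference between $\tilde z$ and the linearized state obeys the linearized dynamics, driven by a term of size $O(\|\tilde z\|^2+\|e\|^2)$. The output map adds a remainder $O(\|\tilde z\|^2)$. By the Cauchy–Schwarz inequality, $\|\tilde z(k)\|^2\le C\sum_l\alpha^l\|e(k-l)\|^2$. This proves (ii), after $\alpha$ is increased.

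In case (b), finitely many Markov parameters already have no common null vector, which is (iii).

In case (a), for every constant vector $y$, the constant deviation $\tilde z=(0,-y)$ solves the linearization with input $e\equiv y$, and its output is $-y$. Exponential stability gives $\|I_r+\sum_{l=1}^JH_{k,l}\|\le C\alpha^J$ for all $k\ge J$. Choose $J$ so that this is at most $1/2$. The same bound holds after averaging over $k$, so (iii) holds with $c_0=1/(2\sqrt J)$. $\blacksquare$

**Remark 4.** Theorem 4 covers linear plants of any order under a stabilizing linear controller with integral action and bounded exogenous inputs. The plant may be unstable or nonminimum phase. A stabilizing tracking LQR of the form used in [1] is an example, with $x_I$ equal to the integral part of its command.

### 6.2 A gradient law

A much simpler blind allocator is available when stability does not have to be restored. Let $G=B\Lambda$ with all $\lambda_i\in[\underline\lambda,1]$, and write $j\sim i$ for columns in the same group of $B$. Divide time into blocks $n=1,2,\dots$, where block $n$ has length $n$. In block $n$, hold the probe $\nu_n=aN_B\xi_n$ constant, with $\xi_n$ independent and uniform on the unit sphere. Apply

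$$u(k)=K_n\big(B^+v(k)+\nu_n\big),\qquad K_n=\operatorname{diag}\Big(\exp\big(\theta_{n,i}-\min_{j\sim i}\theta_{n,j}\big)\Big).$$

With $\bar v_n$ denoting the block average of $v$, the update law is

$$\theta_{n+1}=\operatorname{Proj}\Big(\theta_n+\tfrac1n\operatorname{diag}(\nu_n)B^+\bar v_n\Big),\qquad\theta_1=0, \tag{20}$$

where Proj is the projection onto the box $[0,\ln(1/\underline\lambda)]^m$.

**Theorem 5.** *Let $\tau^0$ be a bounded deterministic sequence. For any loop (2), almost surely on the event*

$$\sup_k\Big\|\sum_{i<k}\big(\tau(i)-\tau^0(i)\big)\Big\|<\infty, \tag{21}$$

*the law (20) gives $\lambda_i(K_n)_{ii}\to\max_{j\sim i}\lambda_j$ for every $i$. If, in addition, $v$ is bounded and every group has a healthy member, then $e(k)\to0$.*

**Proof.** The proof uses the following function, known from Barthe's work on the Brascamp–Lieb inequality [18]:

$$\Psi(t)=\ln\det\big(B\operatorname{diag}(e^{t_i})B^T\big)-\sum_i(P_B)_{ii}\,t_i .$$

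Differentiation gives $\nabla\Psi(0)=0$. By the Cauchy–Binet formula, the determinant equals $\sum_S\det(B_S)^2\exp(\sum_{i\in S}t_i)$, summed over the bases $S$ among the columns. Hence $\Psi$ is convex. It is strictly convex along a direction $y$ unless $\sum_{i\in S}y_i$ is the same for all bases.

These exceptional directions form exactly the space $\mathcal C$ of vectors that are constant on groups. Indeed, all bases have the same number of members in each group, and any two members of a circuit can be exchanged between two bases. Therefore $\Psi$ is invariant under translation by $\mathcal C$, and $t^T\nabla\Psi(t)>0$ for $t\notin\mathcal C$.

Put $L=\Lambda K_n$, $X=B^T(BLB^T)^{-1}$ and $t_n=\theta_n+\ln\lambda$, with the logarithm taken entrywise. The vector of logarithms of the diagonal of $L$ differs from $t_n$ by an element of $\mathcal C$. Averaging $\tau=BL(B^+v+\nu_n)$ over the block gives

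$$B^+\bar v_n=X\bar\tau_n-XBL\nu_n .$$

Since $XBLP_B=P_B$, conditionally on the earlier blocks,

$$\mathbb E\big[\operatorname{diag}(\nu_n)XBL\nu_n\big]_i=\frac{a^2}m(XBL-P_B)_{ii}=\frac{a^2}m\,\partial_i\Psi(t_n).$$

On the event (21), $\bar\tau_n=\bar\tau_n^0+O(1/n)$. It follows that

$$\operatorname{diag}(\nu_n)B^+\bar v_n=-\frac{a^2}m\nabla\Psi(t_n)+M_n+O(1/n),$$

where

$$M_n=\operatorname{diag}(\nu_n)\big(X\bar\tau^0_n-XBL\nu_n\big)+\frac{a^2}m\nabla\Psi(t_n)$$

is a uniformly bounded martingale difference.

Let $\Omega$ be the set of $\theta^*$ in the box with $\theta^*+\ln\lambda\in\mathcal C$. It contains $-\ln\lambda$. For $\theta^*\in\Omega$ and $V_n=\|\theta_n-\theta^*\|^2$, nonexpansiveness of the projection gives

$$V_{n+1}-V_n\le-\frac{2a^2}{mn}\,t_n^T\nabla\Psi(t_n)+\frac2n(\theta_n-\theta^*)^TM_n+O(n^{-2}).$$

The series $\sum_nM_n/n$ and $\sum_n\theta_n^TM_n/n$ converge almost surely. Hence $V_n$ converges for all $\theta^*\in\Omega$ simultaneously, and $\sum_nt_n^T\nabla\Psi(t_n)/n<\infty$. A subsequence of $\theta_n$ therefore converges to a point of $\Omega$. Taking this point as $\theta^*$ shows that the whole sequence converges to it.

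The stated limit now follows from the definition of $K_n$. With a healthy member in every group, $L\to I_m$, and so $e=(BLB^+-I_r)v+BL\nu_n\to0$. $\blacksquare$

**Remark 5.** Condition (21) is a momentum balance. If the momentum of a body changes by $\tau(k)-\tau^0(k)$ at each step, where $\tau^0$ is an external load, then (21) holds under any controller that keeps the momentum bounded.

It also holds, with $\tau^0=v^0$, in a nominally stable linear time invariant loop with integral action whenever $v$ is bounded. In that case $e$ is bounded, the Markov parameters satisfy $\sum_lH_l=-I_r$, and

$$\sum_{i<k}\big(\tau(i)-v^0(i)\big)=-\sum_{i<k}\Big(\sum_{l\ge k-i}H_l\Big)e(i).$$

No rate or stabilization property is claimed for (20).

## 7 ADMIRE MODEL

With the control surfaces treated as pure moment generators, as in the allocator design of [1], the discretized ADMIRE aircraft has

$$B=\begin{bmatrix}0&-1.584&1.584&0.2937\\0.8075&-0.6456&-0.6456&0.0013\\0&-0.1005&0.1005&-0.4113\end{bmatrix}.$$

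The columns correspond to the canard, the two elevons and the rudder. The only circuit is $\varrho b_1+b_2+b_3=0$, with $\varrho=1.2912/0.8075$. The canard and the elevons therefore form one group, and the rudder forms another. For positive $\Lambda$,

$$\ker(B\Lambda)=\operatorname{span}\big\{[\varrho/\lambda_1,\ 1/\lambda_2,\ 1/\lambda_3,\ 0]^T\big\}.$$

By Theorems 1 and 2, simultaneous partial losses in any two of the first three surfaces are compensated blindly, with $O(\log T)$ cost, in every admissible loop. It need not be known which two surfaces are affected.

A partial rudder loss does not change the null space, so a blind allocator cannot handle it together with the healthy case. Splitting the rudder into two separately driven sections would cover the loss of either section. A uniform loss in all surfaces also leaves the null space unchanged, and an unknown loss of this type is the situation of Theorem 3(c).

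## 8 Summary

For unconstrained linear actuators with constant faults, and loops satisfying Assumption 1, a compact set of full rank faults can be compensated without a sensor or a model exactly when its members have distinct null spaces. Under the Lipschitz version of this condition, the expected total squared allocation error is logarithmic in time. In general, a model and full state measurement do not improve this order. The restarts used to recover stability can cause very large transients, and actuator limits and recurring faults remain to be treated.
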